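\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\GG}{\mathbb G}

\begin{document}

\title{\Large\bf Graph Expansion Determines the Optimal Size-Independent Rate of Self-triggered Consensus from Noisy Data on Bounded-Degree Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when noisy data from unknown, identical, discrete-time linear agents suffice for self-triggered leader-following consensus, with one exponential bound on the Euclidean tracking error over a whole family of directed graphs. The data have full row rank and obey a quadratic noise bound. Protocols are deterministic, may use memory and knowledge of the graph, and pass information at most one hop per step. Let $\rho_\Sigma$ and $\nu_\Sigma$ be the largest moduli of an eigenvalue and of an uncontrollable eigenvalue among the systems consistent with the data. Let $\gamma$ be the worst-case exponential rate at which in-neighborhoods of sets of followers grow before they reach the leader. For families of bounded in-degree, we prove that the infimum of the achievable rates is $\max\{\nu_\Sigma,\rho_\Sigma/\sqrt\gamma\}$, whatever minimum inter-event time $h$ is prescribed. If all followers must trigger together, $\sqrt\gamma$ is replaced by $\gamma^{1/(2h)}$. The resulting condition for consensus is necessary and sufficient, and it is strictly weaker than the linear matrix inequality that Li, Wang, Sun, Wang, and Chen obtained for static gains. The main step is an asynchronous triggering schedule that preserves the growth rate of neighborhoods.
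\end{abstract}

\section{Introduction}
In leader-following consensus, the followers of a multi-agent system (MAS) must track a leader that only some of them can observe. A self-triggering mechanism (STM) lets each follower decide in advance when it will next sample, transmit, and update its input. When the dynamics are known only through noisy data, the design must work for every system consistent with those data \cite{Waarde}.

Li, Wang, Sun, Wang, and Chen \cite{Li} studied this problem for identical linear agents. Their main result \cite[Thm.~2]{Li} is a linear matrix inequality (LMI) that yields a static gain and an STM for asymptotic consensus on a given graph. The condition is only sufficient, and its size grows with the network. It does not prescribe a convergence rate or a minimum inter-event time, and it does not cover online disturbances.

Other sufficient conditions use Petersen's lemma \cite{LiCCC}, adaptive event-triggering on undirected graphs \cite{LiSCIS}, or low-dimensional LMIs with communication at every step \cite{Chang}. A necessary and sufficient condition is known for noiseless data, static gains, and communication at every step \cite{Camlibel}. For known models, the eigenratio of the graph limits static protocols \cite{You}, and a dynamic filter improves this limit for single-input agents by a square root of the eigenratio \cite{Gu}. Expansion governs the scalability of standard linear consensus algorithms \cite{Tegling19,Tegling22}. Each of these results concerns a fixed protocol structure.

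We ask what any distributed self-triggered protocol can achieve from the data, with constants that do not deteriorate as the network grows. The answer involves two spectral quantities $\rho_\Sigma,\nu_\Sigma$ of the data and one expansion rate $\gamma$ of the family of graphs. For full-rank data and deterministic protocols, the contributions are the following.
\begin{enumerate}
\item On digraphs of bounded in-degree, transmissions can be spaced at least $h$ steps apart, for any $h$, without lowering the exponential rate at which followers gather information (Thm.~\ref{thm:relay}).
\item On such graphs the optimal rate is $\max\{\nu_\Sigma,\rho_\Sigma/\sqrt\gamma\}$ for every $h$. Hence uniform consensus, with a uniform disturbance gain, is possible if and only if $\nu_\Sigma<1$ and $\rho_\Sigma^2<\gamma$. Under synchronous triggering, the second condition becomes $\rho_\Sigma^{2h}<\gamma$ (Thm.~\ref{thm:main}).
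\item The LMI of \cite{Li} implies our condition. If $\nu_\Sigma<1<\rho_\Sigma$, that LMI confines the eigenratio of an undirected graph to values below $(\rho_\Sigma+1)/(\rho_\Sigma-1)$. The sharp limit for bounded-degree families is the square of this number (Thms.~\ref{thm:lmi} and~\ref{thm:ratio}).
\end{enumerate}
These gains require a richer protocol than that of \cite{Li}. Ours relays stored samples and applies small probing inputs, and we do not claim that a static gain attains the limit. Its triggering times are computed offline, while the lower bound covers all state-dependent STMs.

Several tools are borrowed. Hall's theorem \cite{Hall} turns expansion into disjoint assignments, as in paradoxical decompositions \cite{Deuber}. Staggered wake-up times are familiar from sensor networks \cite{Lu}, and the rounding lemma is due to Beck and Fiala \cite{Beck}. Alternating probing and control phases appear in adaptive control \cite{Miller}, and our predictor is a constrained form of Prony's method. The lower bound is a locality argument in the tradition of \cite{Linial,Scaman}. Bounding neighborhoods by Chebyshev polynomials follows \cite{Chung}. To our knowledge, the scheduling theorem and the rate formulas are new.

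Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} contains the design, its analysis, and the comparison with \cite{Li}. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} lists open questions.

\emph{Notation.} Norms are Euclidean or the induced matrix norms, and $\|\cdot\|_P$ is their version weighted by $P\succ0$. The superscripts $\top$ and $*$ denote the transpose and the conjugate transpose. The $l$th unit vector is $e_l$. A signal without an agent index is the stack of that signal over all followers. We set $\inf\emptyset=\infty$ and $\infty^{-a}=0$ for $a>0$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Graph theory}
A graph has a leader $0$ and followers $1,\dots,N$. A weight $a_{ij}>0$ represents an edge from $j$ to $i$, and $j$ is then an in-neighbor of $i$. The leader has no in-neighbors. The matrix $\cH\in\mathbb R^{N\times N}$ has entries $\cH_{ii}=\sum_{j\ne i}a_{ij}$, where the sum includes $j=0$, and $\cH_{ij}=-a_{ij}$. We consider a nonempty family $\GG$ of finite graphs, which may have different sizes.

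\begin{assumption}[Communication topology]\label{as:graph}
In every graph considered, each follower can be reached from the leader by a directed path.
\end{assumption}

For a set $S$ of nodes, let $\cN_t(S)\supseteq S$ be the set of nodes that have a path of length at most $t$ into $S$. Define
\[
g_t:=\inf\Big\{\frac{|\cN_t(S)|}{|S|}\ :\ S\neq\emptyset,\ 0\notin\cN_t(S)\Big\},
\]
where the infimum also runs over the graphs of $\GG$. Since $\cN_{s+t}(S)=\cN_s(\cN_t(S))$, we have $g_{s+t}\ge g_sg_t$. By Fekete's lemma, the \emph{expansion rate}
\[
\gamma=\gamma(\GG):=\lim_{t\to\infty}g_t^{1/t}\in[1,\infty]
\]
exists. It does not depend on the edge weights. A single graph, which is the setting of \cite{Li}, has $\gamma=\infty$.

\begin{lemma}[Disjoint assignments]\label{lem:hall}
Let $k\le g_m$ be a positive integer. In each graph of $\GG$, the followers $a$ with $0\notin\cN_m(a)$ can be given pairwise disjoint sets $\cC(a)\subseteq\cN_m(a)$ of size $k$.
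\end{lemma}
\begin{proof}
Every set $S$ of such followers has $|\cN_m(S)|\ge k|S|$. This is Hall's condition \cite{Hall} for matching $k$ copies of each $a$ to distinct nodes of $\cN_m(a)$.
\end{proof}

\subsection{Distributed self-triggered control}
The agents obey
\begin{equation}\label{eq:mas}
\begin{aligned}
x_i(t+1)&=Ax_i(t)+Bu_i(t)+d_i(t),\quad i=1,\dots,N,\\
x_0(t+1)&=Ax_0(t),
\end{aligned}
\end{equation}
with states $x_i\in\mathbb R^n$, inputs $u_i\in\mathbb R^p$, and disturbances $d_i$. The pair $(A,B)$ is unknown. The tracking errors are $\delta_i:=x_i-x_0$.

\begin{definition}[Protocol]\label{def:prot}
Follower $i$ acts only at its triggering times $0=t^i_1<t^i_2<\cdots$. At $t^i_k$ it reads its own state, the states of its in-neighbors, and the messages they broadcast before $t^i_k$. From all its readings so far it computes a message to broadcast, the time $t^i_{k+1}$, and an input that is held on $[t^i_k,t^i_{k+1}-1]$. The rule is deterministic and may depend arbitrarily on $i$, the time, the graph, and the offline data.

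The protocol has \emph{dwell time} $h$, a positive integer, if $t^i_{k+1}-t^i_k\ge h$ always holds. It is \emph{synchronous} if in every run all followers have the same triggering times.
\end{definition}

The controller $u_i(t)=K\sum_ja_{ij}(x_i(t^i_k)-x_j(t^i_k))$ of \cite{Li} is a protocol under any STM based on these readings. The particular STM of \cite{Li} also evaluates $\delta_i$, which only the leader's neighbors can measure. Our protocols do not need this information.

\subsection{Pre-collected data}
We use the data model of \cite{Li}. An offline experiment on one follower gives matrices $\Delta$, $\Delta_+$, and $U$ of tracking errors, their successors, and inputs. They satisfy $\Delta_+=A\Delta+BU+EW$, where $E$ is known and has full column rank. The unknown noise $W$ obeys
\[
[W\ \ I]\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix}[W\ \ I]^\top\succeq0,\qquad Q_d\prec0,
\]
with known $Q_d,S_d,R_d$. As in \cite[Lem.~2]{Li}, the consistent systems form the set
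\begin{gather*}
\Sigma:=\big\{(A,B):[A\ B\ I]\,\Theta\,[A\ B\ I]^\top\succeq0\big\},\\
\Theta:=\begin{bmatrix}-\Delta&0\\-U&0\\\Delta_+&E\end{bmatrix}
\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix}
\begin{bmatrix}-\Delta&0\\-U&0\\\Delta_+&E\end{bmatrix}^{\!\top}\!,
\end{gather*}
which contains the true pair.

\begin{assumption}[Rank of the data]\label{as:data}
The matrix $[\Delta^\top\ U^\top]^\top$ has full row rank. Equivalently, the leading $(n+p)\times(n+p)$ block $\Theta_{11}$ of $\Theta$ is negative definite.
\end{assumption}

Let $\rho_\Sigma$ be the supremum of the spectral radius of $A$ over $\Sigma$. Let $\nu_\Sigma$ be the supremum of $|z|$ over all uncontrollable eigenvalues $z$ of pairs in $\Sigma$, with $\nu_\Sigma=0$ if there are none. Both can be expressed through $\Theta$, by an inequality known from the theory of real perturbation values \cite{BRQ}.

\begin{lemma}[Data-based eigenvalue test]\label{lem:data}
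Under Assumption~\ref{as:data}, $\Sigma$ is compact. A number $z\in\mathbb C$ is an eigenvalue of some consistent $A$ if and only if
\begin{equation}\label{eq:test}
\xi^*\Theta\xi\ge|\xi^\top\Theta\xi|,\qquad\xi=[zv^\top\ \ u^\top\ \ v^\top]^\top,
\end{equation}
for some $v\in\mathbb C^n\setminus\{0\}$ and $u\in\mathbb C^p$. It is an uncontrollable eigenvalue of some consistent pair if and only if \eqref{eq:test} holds with $u=0$ and some $v\ne0$.
\end{lemma}
\begin{proof}
Put $Z=[A\ B]$, $Z_c=-\Theta_{12}^\top\Theta_{11}^{-1}$, and $\Lambda=\Theta_{22}-\Theta_{12}^\top\Theta_{11}^{-1}\Theta_{12}$. Membership in $\Sigma$ reads $(Z-Z_c)(-\Theta_{11})(Z-Z_c)^\top\preceq\Lambda$. Hence $\Sigma$ is compact and $\Lambda\succeq0$. Membership is also equivalent to $(-\Theta_{11})^{1/2}(Z-Z_c)^\top=X\Lambda^{1/2}$ for a real $X$ with $\|X\|\le1$.

Let $\zeta=[zv^\top\ u^\top]^\top$, $a=\Lambda^{1/2}v$, and $b=(-\Theta_{11})^{1/2}(\zeta-Z_c^\top v)$. Some consistent pair satisfies $A^\top v=zv$ and $B^\top v=u$ if and only if a real contraction maps $a$ to $b$. This holds if and only if $\|\mathrm{Re}(cb)\|\le\|\mathrm{Re}(ca)\|$ for all complex $c$ with $|c|=1$. Since $2\|\mathrm{Re}(ca)\|^2=a^*a+\mathrm{Re}(c^2a^\top a)$, the last condition is $a^*a-b^*b\ge|a^\top a-b^\top b|$, which is \eqref{eq:test}.
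\end{proof}

By compactness, the suprema above are maxima. In particular, $\nu_\Sigma<1$ means that every consistent pair is stabilizable.

\begin{definition}[Achievable rate]
A rate $\lambda>0$ is \emph{achievable} on $\GG$ if there are a constant $C$ and a protocol for each graph of $\GG$ such that
\begin{equation}\label{eq:iss}
\|\delta(t)\|\le C\lambda^t\|\delta(0)\|+C\sum_{s<t}\lambda^{t-1-s}\|d(s)\|
\end{equation}
for all graphs of $\GG$, all $(A,B)\in\Sigma$, all initial states, all disturbances, and all $t$. Achieving some $\lambda<1$ is called \emph{uniform consensus}. We write $\lambda_h$ for the infimum of the rates achievable with dwell time $h$, and $\lambda_h^{\rm syn}$ for the same infimum over synchronous protocols.
\end{definition}

For $\lambda<1$, \eqref{eq:iss} bounds the $\ell_2$ gain from $d$ to $\delta$ by $C/(1-\lambda)$ on every graph of $\GG$.

\section{Distributed Data-driven Self-triggered Control}\label{sec:main}
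The protocol works in windows of length $T$. In each window a follower steers toward the free motion of the leader or, failing that, toward the average free motion of a set of other followers. If these sets are disjoint and have about $\gamma^T$ members, averaging shrinks the error by about $\gamma^{-T/2}$, while the dynamics enlarge it by about $\rho_\Sigma^T$. Section~\ref{sec:stm} shows how to reach such sets despite the dwell time. Section~\ref{sec:ctrl} shows how to steer without a model and proves optimality.

\subsection{STM design}\label{sec:stm}
Suppose that each node has a \emph{record}, which will later be a list of state samples. Initially a follower holds its own record, and also the leader's if the leader is its in-neighbor. A \emph{schedule of length $\tau$} gives each follower a set of times in $[0,\tau-h]$ that are at least $h$ apart. At these times the follower broadcasts all the records it holds. A record broadcast at time $t$ is held by every out-neighbor from time $t+1$ on.

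A schedule \emph{has capacity $\Omega$} if at time $\tau$ each follower $i$ holds the records of a nonempty set $\cR_i$ such that
\begin{itemize}
\item either $\cR_i=\{0\}$, or $\cR_i$ consists of at least $\Omega$ followers;
\item the sets of the second kind are pairwise disjoint.
\end{itemize}

\begin{lemma}[Beck--Fiala rounding \cite{Beck}]\label{lem:bf}
Let every column of a real matrix $X$ have $\ell_1$ norm at most $J>0$. For every vector $\xi$ with entries in $[0,1]$, there is a $0$--$1$ vector $\xi'$ with $\|X(\xi'-\xi)\|_\infty\le J$.
\end{lemma}
\begin{proof}
Call a coordinate free if it lies in $(0,1)$. Call a row heavy if its $\ell_1$ norm over the free coordinates exceeds $J$. While free coordinates exist, they outnumber the heavy rows. We can therefore move them, keeping the values of all heavy rows fixed, until one reaches $0$ or $1$. Repeat until no coordinate is free. Once a row is not heavy, its value changes by at most $J$ in total.
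\end{proof}

\begin{thm}[Triggering without loss of expansion]\label{thm:relay}
Let $h\ge1$ and $0<\theta<\gamma$. There is a $\tau_0$ such that, for all $\tau\ge\tau_0$, every graph of $\GG$ has
\begin{enumerate}
\item[(i)] a schedule of length $\tau$ and capacity $\theta^{\tau}$, provided that $\GG$ has bounded in-degree;
\item[(ii)] a schedule of length $\tau$ and capacity $\theta^{\tau/h}$ in which all followers have the same times.
\end{enumerate}
\end{thm}

\begin{proof}
For $\theta\le1$, take $\cR_i=\{i\}$. Assume from now on that $\theta>1$.

For (ii), put $m=\lfloor\tau/h\rfloor$ and let all followers broadcast at $0,h,\dots,(m-1)h$. Then $i$ obtains all the records of $\cN_m(i)$. For large $\tau$ we have $k:=\lceil\theta^{m+1}\rceil\le g_m$. Take $\cR_i=\{0\}$ if $0\in\cN_m(i)$, and $\cR_i=\cC(i)$ from Lem.~\ref{lem:hall} otherwise.

We prove (i) in four steps. All constants are independent of the graph.

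\emph{Step 1: Subgraphs with small overlap.} Fix $m$ and an integer $k$ with $\theta^m<k\le g_m$. The degree bound gives a constant $b$ with $|\cN_m(v)|\le b$ for all nodes $v$. For an integer $L$, put
\[
M=Lm,\quad Q=(M+1)Lb,\quad J=Lb^{L+1}.
\]
Since $Q$ is quadratic in $L$ and $k>\theta^m$, we can fix $L$ so that
\begin{equation}\label{eq:phi}
\varphi:=k^L/(8Q)>\theta^{M+h}.
\end{equation}

Take the sets $\cC(a)$ of Lem.~\ref{lem:hall}. For each $j\in\cC(a)$, fix a path of length at most $m$ from $j$ to $a$, and call it the link of $j$. Let $F=\{a:0\notin\cN_M(a)\}$. For $a\in F$, define $\cC^0(a)=\{a\}$ and
\[
\cC^{r+1}(a)=\bigcup_{j\in\cC^r(a)}\cC(j),\qquad 0\le r<L.
\]
This is well defined because $\cC^r(a)\subseteq\cN_{rm}(a)$. For fixed $r$, the sets $\cC^r(a)$ are pairwise disjoint and have size $k^r$.

Let $\Gamma_a$ be the subgraph formed by the links of all $j\in\cC^1(a)\cup\dots\cup\cC^L(a)$. Each node $v$ of $\Gamma_a$ has a path to $a$ inside $\Gamma_a$. Let $D_a(v)\le M$ be the least length of such a path. In particular, $\Gamma_a$ lies in $\cN_M(a)$ and has at most $b^L$ nodes.

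Each node $v$ lies in at most $Lb$ of the subgraphs $\Gamma_a$. Indeed, if $v\in\Gamma_a$, then $v$ is on the link of some $j\in\cC^r(a)$ with $1\le r\le L$. Here $j\in\cN_m(v)$, and the pair $(j,r)$ determines $a$. It follows that each $\Gamma_a$ meets at most $J$ of the subgraphs, itself included.

\emph{Step 2: A fast stage.} For $j\in\cC^L(a)$, fix a shortest path $\pi_j$ from $j$ to $a$ inside $\Gamma_a$. Let $I_j$ be the set of $a'\in F\setminus\{a\}$ for which $\Gamma_{a'}$ meets $\pi_j$. By Step 1, $|I_j|\le Q$.

Given $\xi\in\{0,1\}^F$, call $\Gamma_a$ marked if $\xi_a=1$. The \emph{fast stage} defined by $\xi$ is the following schedule of length $M+h$. A node $v$ that lies in exactly one marked subgraph $\Gamma_a$ broadcasts once, at time $M-D_a(v)$. All other nodes stay silent.

Call $j\in\cC^L(a)$ \emph{served} if $\xi_a=1$ and $\xi_{a'}=0$ for all $a'\in I_j$. The nodes of $\pi_j$ then broadcast at consecutive times, so everything that $j$ holds at the start of the stage reaches $a$. The served fraction of $\cC^L(a)$ is
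\[
Z_a(\xi)=k^{-L}\sum_{j\in\cC^L(a)}\xi_a\prod_{a'\in I_j}(1-\xi_{a'}).
\]

\emph{Step 3: Choosing the marks.} We claim that, for any pairwise disjoint sets $S_i\subseteq F$ with $|S_i|\ge8QJ^3$, some $\xi\in\{0,1\}^F$ satisfies
\begin{equation}\label{eq:fair}
Y_i(\xi):=\sum_{a\in S_i}Z_a(\xi)\ge\frac{|S_i|}{8Q}\qquad\text{for all }i.
\end{equation}
Extend $Z_a$ to $[0,1]^F$ by the same formula. It takes values in $[0,1]$ and is affine in each variable. At the constant vector $\xi\equiv1/(2Q)$, Bernoulli's inequality gives $Z_a\ge1/(4Q)$.

By Step 1, each $Z_a$ involves at most $J$ variables, and each variable occurs in at most $J$ of the $Z_a$. Greedy coloring therefore splits the variables into at most $J^2$ classes so that no $Z_a$ involves two variables of one class.

Starting from the constant vector, round the classes one at a time. With the other classes frozen, $Z_a$ is an affine function of at most one variable, with slope in $[-1,1]$. As the $S_i$ are disjoint, the vector $(Y_i)_i$ is an affine function of the current class whose matrix has columns of $\ell_1$ norm at most $J$. Lem.~\ref{lem:bf} rounds this class and changes each $Y_i$ by at most $J$. At the end $Y_i\ge|S_i|/(4Q)-J^3$, which proves \eqref{eq:fair}.

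Let $S_i'$ be the set of served nodes in $\bigcup_{a\in S_i}\cC^L(a)$. These sets are pairwise disjoint, and $|S_i'|=k^LY_i\ge\varphi|S_i|$.

\emph{Step 4: Concatenation.} A \emph{slow stage} consists of $M$ common broadcasts spaced $h$ apart. It has length $Mh$ and brings everything held in $\cN_M(a)$ to $a$. Concatenating stages respects the dwell time, because the last broadcast of a stage is at least $h$ steps before its end.

We build the schedule backward in time. For each follower $i$ we maintain a set $S_i$, initially $\{i\}$, with the following property: everything held in $S_i$ at the start of the part already built reaches $i$ by the end. Before prepending a stage, we retire every $i$ with $S_i\not\subseteq F$ and freeze its set. The property persists for frozen sets, since records are never lost.

First prepend $q_0$ slow stages, where $k^{Lq_0}\ge8QJ^3$. At each of them, replace every unretired $S_i$ by $\bigcup_{a\in S_i}\cC^L(a)$. Next prepend $q$ fast stages. At each of them, apply Step 3 to the unretired sets and replace $S_i$ by $S_i'$. These sets remain disjoint, and they remain large enough because $\varphi>1$. Finally prepend one slow stage, which gives the leader's record to every follower outside $F$.

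Each retired $i$ now receives the leader's record, and we put $\cR_i=\{0\}$. For every other $i$ we put $\cR_i=S_i$, so that $|\cR_i|\ge\varphi^q$. Choose
\[
q=\Big\lfloor\frac{\tau-(q_0+1)Mh}{M+h}\Big\rfloor
\]
and pad the schedule with idle steps to length $\tau$. By the strict inequality in \eqref{eq:phi}, $\varphi^q\ge\theta^\tau$ for all large $\tau$.
\end{proof}

\subsection{Data-driven stability analysis and controller design}\label{sec:ctrl}
Sampling with the fixed period $h$ can destroy stabilizability. We avoid this by mixing gaps of lengths $h$ and $h+1$. Put $\bar n=n+1$, $\ell=h(2\bar nh+1)$, and
\[
\cT=\{a(2\bar nh+1)+qh\ :\ 0\le a<h,\ 0\le q<2\bar n\}.
\]
Then $0\in\cT\subseteq[0,\ell-h-1]$, and the points of $\cT$ are at least $h$ apart. Write $\Pi_t=\sum_{q=0}^{t-1}A^qB$. A \emph{response} is a sequence $f(t)=A^tx+\Pi_tu$ with $(A,B)\in\Sigma$, $x\in\mathbb R^n$, and $u\in\mathbb R^p$. Assumption~\ref{as:data} is in force throughout this subsection.

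\begin{lemma}[Prediction from sparse samples]\label{lem:pred}
There is a constant $\beta\ge1$, depending only on $\Sigma$ and $h$, for which the following hold.
\begin{enumerate}
\item[(i)] For $t\ge\ell$, every response satisfies $f(t)=\sum_{s\in\cT}c_{t,s}f(s)$. The scalars $c_{t,s}$ do not depend on $x$ or $u$, and $\sum_s|c_{t,s}|\le\beta^t$.
\item[(ii)] For each $T$ there are a constant $c$ and a predictor, both independent of $f$, with this property. From samples satisfying $\|\tilde f(s)-f(s)\|\le\omega$ on $\cT$, and without knowing $\omega$, the predictor returns $\hat f$ with $\|\hat f(t)-f(t)\|\le c\,\omega$ for $\ell\le t\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $0\le a<h$ and write $f_q=f(a(2\bar nh+1)+qh)$. Every $t\ge\ell$ occurs in one of these subsequences, with $0\le q\le t$. For a polynomial $\psi(z)=\sum_j\psi_jz^j$, write $(\psi f)_q=\sum_j\psi_jf_{q+j}$.

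The vector $[f(t)^\top\ 1]^\top$ evolves under the matrix $\left[\begin{smallmatrix}A&Bu\\0&1\end{smallmatrix}\right]$. The $h$th power of this matrix has the characteristic polynomial $\chi(z)=(z-1)\det(zI-A^h)$, of degree $\bar n$. By the Cayley--Hamilton theorem, $\chi f=0$. Let $\beta$ bound the sum of the absolute values of the coefficients of $\chi$ over $\Sigma$. Iterating the recurrence proves (i).

For (ii), choose a real monic $\psi$ of degree $\bar n$ with $\sum_j|\psi_j|\le\beta$ that minimizes $\max_{q<\bar n}\|(\psi\tilde f)_q\|$. This convex problem uses only samples on $\cT$. Set $\hat f_q=\tilde f_q$ for $q<\bar n$, and continue by $\psi\hat f=0$.

The polynomial $\chi$ is feasible and has cost at most $\beta\omega$. Hence $\|(\psi f)_q\|\le2\beta\omega$ for $q<\bar n$. Since $\chi(\psi f)=\psi(\chi f)=0$, we get $\|(\psi f)_q\|\le2\beta^{q+1}\omega$ for all $q$. The error $r=\hat f-f$ satisfies $\|r_q\|\le\omega$ for $q<\bar n$, and $\psi r=-\psi f$. Thus
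\[
\|r_{q+\bar n}\|\le\beta\max_{j<\bar n}\|r_{q+j}\|+2\beta^{q+1}\omega,
\]
and (ii) follows by induction on $q$.
\end{proof}

The prediction error does not depend on the size of $f$. This is needed because the states may grow without bound while the tracking errors decay.

The protocol has parameters $\tau,\varepsilon,V$ and repeats with period $T=\tau+(p+3)\ell$. Time is counted from the start of the current window, and older records are discarded. Ties in all minimizations are broken by a fixed rule.

\smallskip
\noindent\textbf{Algorithm 1} (one window of follower $i$).
\begin{enumerate}
\item \emph{Observe.} Set $u_i=0$ and trigger on $\cT$. The record of node $j$ is $(x_j(s))_{s\in\cT}$.
\item \emph{Relay.} Run a schedule from Thm.~\ref{thm:relay}, delayed by $\ell$. At time $\tau+\ell$, form
\[
y_i(s)=x_i(s)-\frac1{|\cR_i|}\sum_{j\in\cR_i}x_j(s),\qquad s\in\cT.
\]
Apply the predictor to $y_i$ and to $x_i$ on $\cT$, obtaining $\hat y$ and $\hat f_0$. Put $\eta=\varepsilon\|y_i(0)\|$. If $\eta=0$, use the triggering times below but keep $u_i=0$.
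\item \emph{Probe.} For $l=1,\dots,p$, add $\eta e_l$ to $u_i$ at time $\tau+l\ell$, and trigger on $\tau+l\ell+\cT$. Obtain $\hat f_l$ by applying the predictor to the samples
\begin{align*}
\tilde f_l(s)={}&x_i(\tau+l\ell+s)-\hat f_0(\tau+l\ell+s)\\
&-\sum_{1\le l'<l}\hat f_{l'}\big((l-l')\ell+s\big).
\end{align*}
Put $\hat\Pi_t=\eta^{-1}[\hat f_1(t)\ \cdots\ \hat f_p(t)]$.
\item \emph{Steer.} Choose $(v_s)_{s\in\cT}$ to minimize
\begin{equation}\label{eq:ls}
\Big\|\hat y(T)+\sum_{s\in\cT}\hat\Pi_{\ell+s}v_s\Big\|
\end{equation}
subject to $\|v_s\|\le V\|y_i(0)\|$. For each $s\in\cT$, trigger at time $T-\ell-s$ and add $v_s$ to $u_i$.
\end{enumerate}

The last probing time is $T-2\ell-h-1$, and the steering times lie in $[T-2\ell+h+1,\,T-\ell]$. Hence the algorithm has dwell time $h$. It is synchronous when the schedule comes from Thm.~\ref{thm:relay}(ii). Write $w_i(t)=\sum_{s<t}A^{t-1-s}d_i(s)$ for the accumulated disturbance.

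\begin{lemma}[Tracking over one window]\label{lem:track}
Let $\lambda_0>\nu_\Sigma$. There is a constant $C_0$ such that, for every $\tau$, one can choose $\varepsilon,V,c>0$, independently of the graph, with the following property. Let $(A,B)\in\Sigma$. Suppose that $\|w_i(t)\|\le\omega_i$ for $t\le T$ and that $\|y_i(s)-A^sy_i(0)\|\le\omega_i$ on $\cT$. Then $\|u_i(t)\|\le c\|y_i(0)\|$ for $t<T$, and
\begin{equation}\label{eq:track}
\big\|x_i(T)-A^T\big(x_i(0)-y_i(0)\big)\big\|\le C_0\lambda_0^T\|y_i(0)\|+c\,\omega_i.
\end{equation}
\end{lemma}
\begin{proof}
Write $y=y_i(0)$. If $y=0$, the input vanishes and the left side of \eqref{eq:track} is $\|w_i(T)\|$. So assume that $y\ne0$. Constants denoted by $c$ may depend on $\tau$ and change from line to line.

We first show that a good steering input exists. For each pair in $\Sigma$, pole placement gives a gain $K$ and an induced norm in which $A+BK$ has norm below $\lambda_0$. This inequality persists near the pair. By compactness, there are a finite list of gains and a constant $C'$ such that every pair in $\Sigma$ has a listed gain with $\|(A+BK)^t\|\le C'\lambda_0^t$ for all $t$. Telescoping and $A^qB=\Pi_{q+1}-\Pi_q$ give
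\begin{multline*}
A^{2\ell}(A+BK)^{T-2\ell}y=A^Ty\\
+\sum_{q=2\ell}^{T-1}(\Pi_{q+1}-\Pi_q)K(A+BK)^{T-1-q}y.
\end{multline*}
The sequence $t\mapsto\Pi_{\ell+t}u=A^t\Pi_\ell u+\Pi_tu$ is a response. By Lem.~\ref{lem:pred}(i), $\Pi_q=\sum_{s\in\cT}c_{q-\ell,s}\Pi_{\ell+s}$ for $q\ge2\ell$. Substituting, we obtain vectors $v_s^\circ$ with
\begin{equation}\label{eq:good}
\Big\|A^Ty+\sum_{s\in\cT}\Pi_{\ell+s}v^\circ_s\Big\|\le C''\lambda_0^T\|y\|
\end{equation}
and $\|v_s^\circ\|\le V\|y\|$. Both $V$ and $C''$ are uniform over $\Sigma$, and $C''$ does not depend on $\tau$. This fixes $V$.

Next we bound the estimation errors. Lem.~\ref{lem:pred}(ii) gives $\|\hat y(T)-A^Ty\|\le c\,\omega_i$ and $\|\hat f_0(t)-A^tx_i(0)\|\le c\,\omega_i$ for $\ell\le t\le T$. For $t=\tau+l\ell+s$ with $s\in\cT$, superposition gives
\[
x_i(t)=A^tx_i(0)+\eta\sum_{1\le l'\le l}\Pi_{(l-l')\ell+s}e_{l'}+w_i(t).
\]
By induction on $l$, the samples $\tilde f_l(s)$ are within $c\,\omega_i$ of the response $\eta\Pi_se_l$, and so is $\hat f_l$ on $[\ell,T]$. Thus $\|\hat\Pi_t-\Pi_t\|\le c\,\omega_i/\eta$ on $[\ell,T]$.

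For every feasible $(v_s)$, the cost \eqref{eq:ls} therefore differs from $\|A^Ty+\sum_s\Pi_{\ell+s}v_s\|$ by at most $c(1+V/\varepsilon)\omega_i$. Hence the minimizer satisfies \eqref{eq:good} up to an additional term $2c(1+V/\varepsilon)\omega_i$. Finally,
\begin{multline*}
x_i(T)-A^T(x_i(0)-y)=A^Ty+\sum_{s\in\cT}\Pi_{\ell+s}v_s\\
+\varepsilon\|y\|\sum_{l=1}^p\Pi_{T-\tau-l\ell}\,e_l+w_i(T).
\end{multline*}
Choose $\varepsilon$ so small that the probing term has norm at most $\lambda_0^T\|y\|$ on all of $\Sigma$. Then \eqref{eq:track} holds with $C_0=C''+1$. The input is bounded by $(p\varepsilon+|\cT|V)\|y\|$.
\end{proof}

We can now prove the main result.

\begin{thm}[Optimal data-driven consensus]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:data} hold, and let $h\ge1$.
\begin{enumerate}
\item[(i)] If $\GG$ has bounded in-degree, or if $h=1$, then
\[
\lambda_h=\max\{\nu_\Sigma,\ \rho_\Sigma\,\gamma^{-1/2}\}.
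\]
In particular, uniform consensus with dwell time $h$ is possible if and only if
\begin{equation}\label{eq:cond}
\nu_\Sigma<1\quad\text{and}\quad\rho_\Sigma^2<\gamma.
\end{equation}
\item[(ii)] For every family $\GG$,
\[
\lambda_h^{\rm syn}=\max\{\nu_\Sigma,\ \rho_\Sigma\,\gamma^{-1/(2h)}\}.
\]
\end{enumerate}
In each case, Algorithm~1 achieves every rate above the stated value.
\end{thm}

\begin{proof}
Put $h'=1$ in case (i) and $h'=h$ in case (ii). Let $\lambda_\star=\max\{\nu_\Sigma,\rho_\Sigma\gamma^{-1/(2h')}\}$.

\emph{Achievability.} Let $\lambda>\lambda_0>\lambda_\star$. Choose $\rho_1>\rho_\Sigma$ and $\theta\in(0,\gamma)$ with $\rho_1\theta^{-1/(2h')}\le\lambda_0$. The compactness argument in Lem.~\ref{lem:track}, with $K=0$, gives $\|A^t\|\le C_1\rho_1^t$ on $\Sigma$. For large $\tau$, Thm.~\ref{thm:relay} supplies a schedule of capacity $\theta^{\tau/h'}$. We use its part (ii) in the synchronous case and when $h=1$, and its part (i) otherwise.

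Define $R\in\mathbb R^{N\times N}$ by $R_{ij}=1/|\cR_i|$ for followers $j\in\cR_i$, and $R_{ij}=0$ otherwise. Its rows have disjoint supports, so $RR^\top$ is diagonal and
\begin{equation}\label{eq:R}
\|R\|\le\min\{1,\theta^{-\tau/(2h')}\}.
\end{equation}
Moreover, $y(s)=((I-R)\otimes I)\delta(s)$ on $\cT$. All inputs vanish during the observation phase. Hence the hypotheses of Lem.~\ref{lem:track} hold with
\[
\omega_i=\sum_{t\le T}\Big(\|w_i(t)\|+\Big\|\sum_jR_{ij}w_j(t)\Big\|\Big),
\]
and $\|\omega\|\le2\sum_{t\le T}\|w(t)\|\le c\sum_{s<T}\|d(s)\|$.

The vector on the left of \eqref{eq:track} equals $\delta_i(T)-A^T\sum_jR_{ij}\delta_j(0)$. Stacking over $i$ and using $\|y(0)\|\le2\|\delta(0)\|$, we get
\begin{align*}
\|\delta(T)\|\le{}&\big(C_1\rho_1^T\theta^{-\tau/(2h')}+2C_0\lambda_0^T\big)\|\delta(0)\|\\
&+c\sum_{s<T}\|d(s)\|.
\end{align*}
Since $T-\tau$ does not depend on $\tau$, the bracket is at most $C_2\lambda_0^T$ with $C_2$ independent of $\tau$. Fix $\tau$ so large that $C_2\lambda_0^T\le\lambda^T$. Inside the window, the input bound of Lem.~\ref{lem:track} gives
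\[
\|\delta(t)\|\le c\|\delta(0)\|+c\sum_{s<t}\|d(s)\|,\qquad t\le T.
\]
Iterating over the windows yields \eqref{eq:iss}. None of the constants depends on the graph.

\emph{Converse.} Suppose that \eqref{eq:iss} holds. Fix $(A,B)\in\Sigma$ and set $d=0$. If $v^\top A=zv^\top$ and $v^\top B=0$ with $v\neq0$, then $v^\top\delta_i(t)=z^tv^\top\delta_i(0)$ under every protocol. Hence $\lambda\ge\nu_\Sigma$.

For the other bound we may assume that $\gamma<\infty$. Take a graph, an integer $r$, and a set $S\ne\emptyset$ with $0\notin\cN_r(S)$. We compare two runs. In the first, all initial states are zero, so \eqref{eq:iss} forces all states to remain zero. In the second, the nodes of $\cN_r(S)$ start at zero, and all other nodes, including the leader, start at an arbitrary $x\in\mathbb R^n$.

In case (i), put $\sigma_k=k$. In case (ii), let $0=\sigma_0<\sigma_1<\cdots$ be the common triggering times of the first run. In both cases $\sigma_r\ge rh'$, and every triggering time of the first run is some $\sigma_k$.

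We claim, for $k=0,\dots,r$, that each follower in $\cN_{r-k}(S)$ has the same states up to time $\sigma_k$ in the two runs, and the same readings and decisions before $\sigma_k$. This is clear for $k=0$. Suppose that it holds for some $k<r$, and let $i\in\cN_{r-k-1}(S)$. Then $i$ and its in-neighbors lie in $\cN_{r-k}(S)$. So $i$ triggers at $\sigma_k$ in both runs or in neither, and if it does, it reads and decides the same. Its next triggering time after $\sigma_k$ is thus common to the two runs, and is at least $\sigma_{k+1}$. This proves the claim for $k+1$.

With $k=r$, we find that $\delta_i(rh')=-A^{rh'}x$ for all $i\in S$ in the second run. In that run $\|\delta(0)\|^2=|\cN_r(S)|\,\|x\|^2$, so \eqref{eq:iss} gives
\[
|S|\,\|A^{rh'}x\|^2\le C^2\lambda^{2rh'}|\cN_r(S)|\,\|x\|^2.
\]
Optimizing over $x$, $(A,B)$, $S$, and the graph gives $\rho_\Sigma^{2rh'}\le C^2\lambda^{2rh'}g_r$. Taking roots and letting $r\to\infty$ yields $\lambda\ge\rho_\Sigma\gamma^{-1/(2h')}$.
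\end{proof}

\begin{remark}[\emph{Two extreme cases}]
For a single graph, $\gamma=\infty$, and \eqref{eq:cond} only asks that every consistent pair be stabilizable. No common gain or common Lyapunov function is needed. At the other extreme, let $N$ be unbounded and let all out-degrees be bounded, including that of the leader. Taking for $S$ the followers farther than $t$ from the leader shows that $\gamma=1$. Uniform consensus then requires $\rho_\Sigma<1$. This is a counterpart, for arbitrary protocols, of the loss of scalability observed in \cite{Tegling19}.
\end{remark}

\begin{remark}[\emph{What the dwell time costs}]
The threshold and the optimal rate in Thm.~\ref{thm:main}(i) do not depend on $h$. The constant $C$, the window length, and the number of records in a message do depend on $h$ and $\lambda$, and may be very large. Under the degree bound they are independent of $N$. We have not optimized them.
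\end{remark}

\subsection{Comparison with the LMI-based design}
We recall two consequences of the LMI in \cite[Thm.~2]{Li}. Its leading block is a positive multiple of $I_N\otimes\Theta_{11}$, so it implies Assumption~\ref{as:data}. By the S-procedure it also implies the inequality $\Upsilon\prec0$ in the proof of that theorem. Explicitly, there are $P\succ0$, $\bar\Phi\succ0$, matrices $G,K_G$, and scalars $\sigma>0$ and $\epsilon$ such that
\begin{align}
&\|s_+\|^2_{I\otimes P}-\|s\|^2_{I\otimes P}+\sigma\bar s^\top(\cH\otimes\bar\Phi)\bar s-\|\bar s-s\|^2_{I\otimes\bar\Phi}\nonumber\\
&\quad+2(s+\epsilon s_+)^\top\big[(I\otimes AG)s+(\cH\otimes BK_G)\bar s\nonumber\\
&\hspace{3.4cm}-(I\otimes G)s_+\big]<0\label{eq:lmi}
\end{align}
for all $(A,B)\in\Sigma$ and all real $(s,s_+,\bar s)\neq0$.

Let $\cW(\cH)=\{v^*\cH v:v\in\mathbb C^N,\|v\|=1\}$ be the numerical range, which is compact and convex. When $\cH$ is symmetric, its extreme eigenvalues satisfy $0<\mu_1\le\mu_N$, and we call $\mu_N/\mu_1$ its \emph{eigenratio}.

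\begin{thm}[The LMI implies the exact condition]\label{thm:lmi}
Suppose that the LMI of \cite[Thm.~2]{Li} is feasible for a graph that satisfies Assumption~\ref{as:graph} and has matrix $\cH$. Then \eqref{eq:cond} holds for the family of all graphs, of any size, whose matrix $\cH'$ satisfies $\cW(\cH')\subseteq\cW(\cH)$. If $\cH$ is symmetric and $\rho_\Sigma>1$, then its eigenratio is less than $(\rho_\Sigma+1)/(\rho_\Sigma-1)$.
\end{thm}
\begin{proof}
Taking $s=\bar s=0$ in \eqref{eq:lmi} shows that $G$ is invertible. Put $K=K_GG^{-1}$ and $A_z=G^{-1}(A+zBK)G$. Now take $\bar s=s$, and choose $s_+$ so that the square bracket vanishes. Adding the inequalities for real and imaginary parts extends the result to complex $s$. Let $s=v\otimes x$ with $\|v\|=1$ and $x\ne0$, and put $z=v^*\cH v$. Since $(v^*\otimes I)s_+=A_zx$, we obtain
\[
\|A_zx\|_P^2-\|x\|_P^2+\sigma\,\mathrm{Re}(z)\,\|x\|_{\bar\Phi}^2<0.
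\]
Thus $\|A_z\|_P<1$ whenever $z\in\cW(\cH)$ and $\mathrm{Re}\,z\ge0$.

The set $\cW(\cH)$ is symmetric about the real axis and contains $\cH_{11}>0$. If it has a point with $\mathrm{Re}\,z\le0$, it therefore contains $0$. In that case $\nu_\Sigma\le\rho_\Sigma<1$, and \eqref{eq:cond} holds for every family.

Otherwise, compactness gives $\lambda\in(0,1)$ and $r>0$ such that $\|A_z\|_P\le\lambda$ for all pairs in $\Sigma$ and all $z$ within distance $r$ of $\cW(\cH)$. On the boundary of this neighborhood, $\|(zI-\cH')^{-1}\|\le1/r$. Cauchy's formula
\begin{multline*}
(I\otimes A+\cH'\otimes BK)^t\\
=\frac1{2\pi\mathrm i}\oint(zI-\cH')^{-1}\otimes(A+zBK)^t\,dz
\end{multline*}
bounds the norm of the left side by $C\lambda^t$, uniformly in $\cH'$ and $(A,B)$. So the static gain $K$, updated at every step, achieves uniform consensus on the family. Thm.~\ref{thm:main}(i) with $h=1$ gives \eqref{eq:cond}.

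Finally, let $\cH$ be symmetric. The last claim is trivial if $\mu_1=\mu_N$. Otherwise $A_0=(\mu_NA_{\mu_1}-\mu_1A_{\mu_N})/(\mu_N-\mu_1)$. Hence $\rho_\Sigma<(\mu_N+\mu_1)/(\mu_N-\mu_1)$, which is the stated bound.
\end{proof}

\begin{thm}[Sharp eigenratio]\label{thm:ratio}
Let Assumptions~\ref{as:graph} and~\ref{as:data} hold. For $\kappa>1$, let $\GG_\kappa$ be the family of all graphs with symmetric $\cH$ and eigenratio at most $\kappa$. Then
\[
\gamma(\GG_\kappa)=\phi(\kappa):=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2.
\]
Suppose that $\nu_\Sigma<1<\rho_\Sigma$, and put $\kappa_\star=\big(\frac{\rho_\Sigma+1}{\rho_\Sigma-1}\big)^2$. If $\kappa<\kappa_\star$, every bounded-degree subfamily of $\GG_\kappa$ admits uniform consensus with any dwell time. If $\kappa>\kappa_\star$, some bounded-degree subfamily does not admit it, even with $h=1$.
\end{thm}
\begin{proof}
A scaled Chebyshev polynomial $P_t$ of degree $t$ satisfies $P_t(0)=1$ and $|P_t|\le2\phi(\kappa)^{-t/2}$ on $[\mu_1,\kappa\mu_1]$. Let $0\notin\cN_t(S)$, and let $v$ be the indicator vector of $\cN_t(S)$. By induction, $\cH^jv$ vanishes on $\cN_{t-j}(S)$ for $1\le j\le t$. So $P_t(\cH)v$ equals $1$ on $S$, and $|S|\le4\phi(\kappa)^{-t}|\cN_t(S)|$. This proves $\gamma(\GG_\kappa)\ge\phi(\kappa)$.

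For the reverse bound, take integers $b_1>b_2\ge1$ and put $b=b_1/b_2$. For each depth $D\ge1$, form layers $V_0,\dots,V_D$ with $|V_k|=b_1^kb_2^{D-k}$. Join $V_k$ to $V_{k+1}$ by disjoint complete bipartite graphs that cover both layers, each with $b_2$ nodes in $V_k$ and $b_1$ nodes in $V_{k+1}$. These edges are undirected and have unit weight. Connect the leader to each node of $V_D$ with weight $b_1$. Call the resulting bounded-degree family $\mathbb L_b$. The choice $S=V_0$ with $D\ge t$ gives $g_t\le\sum_{k\le t}b^k$, so $\gamma(\mathbb L_b)\le b$.

Let $X$ be the diagonal matrix with entries $b^{-k/2}$ on $V_k$. In a row of $X^{-1}\cH X$, each adjacent layer contributes $\sqrt{b_1b_2}$ to the sum of the off-diagonal moduli. The diagonal entry is $b_1$ on $V_0$ and $b_1+b_2$ elsewhere. By Gershgorin's theorem, the spectrum lies in
\[
\big[(\sqrt{b_1}-\sqrt{b_2})^2,\ (\sqrt{b_1}+\sqrt{b_2})^2\big].
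\]
Thus $\mathbb L_b\subseteq\GG_{\phi(b)}$. The map $\phi$ is a decreasing involution of $(1,\infty)$, so the first paragraph gives $\gamma(\mathbb L_b)=b$. Moreover, $\mathbb L_b\subseteq\GG_\kappa$ for every rational $b\ge\phi(\kappa)$. Hence $\gamma(\GG_\kappa)=\phi(\kappa)$.

Finally, $\kappa_\star=\phi(\rho_\Sigma^2)$. If $\kappa<\kappa_\star$, every subfamily has $\gamma\ge\phi(\kappa)>\rho_\Sigma^2$. If $\kappa>\kappa_\star$, take $\mathbb L_b$ with $\phi(\kappa)<b<\rho_\Sigma^2$. In both cases the claim follows from Thm.~\ref{thm:main}(i).
\end{proof}

\begin{remark}[\emph{Global information}]
Like the design in \cite{Li}, the schedule of Thm.~\ref{thm:relay} is computed from the whole graph. For symmetric $\cH$, the synchronous design needs only an interval $[\mu,\kappa\mu]$, with $\mu>0$, that contains the spectrum. Put $m=\lfloor\tau/h\rfloor$ and $R=P_m(\cH)$. Since $I-R$ is a polynomial in $\cH$ without constant term, $m$ common rounds compute $y(s)=((I-R)\otimes I)\delta(s)$, and each follower uses only its own weights. For $\theta<\phi(\kappa)$ and large $\tau$, this $R$ satisfies \eqref{eq:R} with $h'=h$. The achievability proof uses nothing else about $R$. It therefore yields every rate above $\max\{\nu_\Sigma,\rho_\Sigma\phi(\kappa)^{-1/(2h)}\}$, which is the synchronous optimum on $\GG_\kappa$.
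\end{remark}

\section{An Example}\label{sec:ex}
Consider scalar agents with the data $\Delta=[0\ \ 1]$, $U=[1\ \ 0]$, and $\Delta_+=[1\ \ 1]$. Let $E=1$ and $WW^\top\le10^{-4}$. Then $\Sigma$ is the disc $(A-1)^2+(B-1)^2\le10^{-4}$, so $\rho_\Sigma=1.01$ and $\nu_\Sigma=0$. By Thm.~\ref{thm:lmi}, the LMI of \cite{Li} is infeasible on every undirected graph with eigenratio at least $201$. By Thm.~\ref{thm:ratio}, Algorithm~1 achieves uniform consensus, with any dwell time, on every bounded-degree subfamily of $\GG_\kappa$ with $\kappa<40401$.

Now take the layered family with $b_1=21$ and $b_2=20$, for which $\gamma=1.05$. The three designs compare as follows.
\begin{itemize}
\item For any symmetric choice of weights, the LMI is infeasible for all but finitely many depths. Otherwise an infinite subfamily would have expansion rate at least $\phi(201)>1.3$, whereas the choice $S=V_0$ bounds it by $1.05$.
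\item Synchronous protocols achieve uniform consensus exactly when $1.01^{2h}<1.05$, that is, for $h\le2$.
\item Asynchronous protocols achieve every rate above $1.01/\sqrt{1.05}\approx0.986$, for every $h$.
\end{itemize}

\section{Conclusions}\label{sec:con}
For full-rank noisy data and digraphs of bounded in-degree, the optimal size-independent rate of deterministic self-triggered consensus is $\max\{\nu_\Sigma,\rho_\Sigma/\sqrt\gamma\}$. A prescribed dwell time leaves this rate unchanged when the followers may trigger asynchronously. Three questions remain open. The first is whether the degree bound can be removed for $h>1$. The second is whether the asynchronous schedule can be found from local information. The third is how fast the best constant $C$ must grow with $h$.

\end{document}
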